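# A Short Proof of the Functional Limit Theorem for Newton Methods with Accelerated Sketch-and-Project

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Rebrova, Dereziński and Na recently proved a functional central limit theorem for an online Newton method whose linear systems are solved by accelerated sketch-and-project. The theorem gives asymptotic normality of the averaged iterate and justifies inference via random scaling. We give a short, self-contained proof of these results. We show that the partial sums of the errors equal an i.i.d. random walk plus a remainder that is $o(\sqrt t)$ almost surely, so that Donsker's theorem applies. The remainder is controlled by the scalar descent inequality that also proves convergence of the method. The argument does not unroll the outer recursion, and it needs no martingale central limit theorem, tightness estimate, or stopping time. It also assumes less: the gradient noise needs only a second moment at the solution, and the sketches need no moment condition.

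## 1 Introduction

This paper concerns the minimization of a strongly convex expected loss,

$$
\min_{x\in\mathbb R^d} f(x)=\mathbb E_{\xi\sim\mathcal P}[F(x;\xi)], \tag{1}
$$

from a stream of independent samples. The goal is to estimate the minimizer $x^\star$ and to attach confidence intervals to the estimate.

For stochastic gradient descent (SGD), Ruppert (1988) and Polyak and Juditsky (1992) showed that the average $\bar x_t=t^{-1}\sum_{i=0}^{t-1}x_i$ is asymptotically normal with covariance

$$
\Omega^\star=(B^\star)^{-1}\operatorname{cov}(\nabla F(x^\star;\xi))(B^\star)^{-1},\qquad B^\star=\nabla^2f(x^\star).
$$

Building on Kiefer et al. (2000), Lee et al. (2022) avoided estimating $\Omega^\star$ by *random scaling*, which requires a functional central limit theorem (FCLT) for the partial sums of the iterates. Li et al. (2023) and Wei et al. (2023) proved such theorems under noise moments of any order above two, and Li et al. (2026) obtained convergence rates.

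A parallel line of work studies Newton methods whose linear systems are solved by sketch-and-project (Gower and Richtárik, 2015) or its accelerated version (Gower et al., 2018; Dereziński et al., 2025). Na and Mahoney (2025) and Du et al. (2025) treated the unaccelerated solver, and Wang et al. (2026a) treated the last iterate with acceleration. Du et al. (2026) allowed both acceleration and a general projection metric. For this method, called GASN, their main theorem states that

$$
\frac1{\sqrt t}\sum_{i=0}^{\lfloor rt\rfloor-1}(x_i-x^\star)\Longrightarrow(\Xi^\star)^{1/2}W_d(r),\qquad r\in[0,1], \tag{2}
$$

for an explicit matrix $\Xi^\star$. More recently, Wang et al. (2026b) studied a variant with gradient averaging. They relax the bounds on the sampled Hessians, but keep the moment conditions on the gradient noise and the sketches.

The existing proof of (2) has **three main sources of length**. **(a)** It unrolls the recursion into weighted sums of matrix products. One resulting term has weights that depend on the endpoint $\lfloor rt\rfloor$, so it is not a martingale. Controlling it takes a stopping-time argument and the main technical lemma of Li et al. (2023). For SGD, Wei et al. (2023) instead prove tightness by a dyadic moment bound. **(b)** It applies a martingale FCLT, which requires the limit of the conditional covariances and a Lindeberg condition. **(c)** It imports contraction and perturbation bounds for the solver from Na and Mahoney (2025) and Wang et al. (2026a). The perturbation bounds involve the condition number of the sketch.

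**• Our contributions.** We prove (2), together with the convergence, normality, and random-scaling theorems of Du et al. (2026), using only textbook results.

**(a) One scalar inequality controls the whole path.** With step sizes $\varphi_t$, summation by parts reduces the uniform control of the partial sums to the almost-sure bound $\|x_t-x^\star\|=o(\sqrt t\,\varphi_t)$. We obtain this bound by dividing the usual descent inequality by $\varphi_t^2$ and reading it as a convex combination (Lemma A.2). This is the key step. The same lemma, applied to expectations, gives the $L^2$ rate.

**(b) The leading noise is i.i.d.** We compare each search direction with the one that the same sample and sketches would produce at $x^\star$. These reference directions are i.i.d., so their covariance is immediate and Donsker's theorem gives (2).

**(c) The solver is Lipschitz uniformly in the sketches.** A short projection identity removes the condition number of the sketch. All perturbation bounds then follow by composing Lipschitz maps.

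Several ingredients are borrowed. Summation by parts is a standard tool for averaged iterates (Pelletier, 2000; Moulines and Bach, 2011; Boyer and Godichon-Baggioni, 2023). Freezing the noise at $x^\star$ goes back to Polyak and Juditsky (1992) and is also used by Wei et al. (2023). Subtracting accumulated noise from a recursion is classical in the pathwise analysis of stochastic approximation (Kushner and Clark, 1978); see Chandak (2026) for a recent variant. The projection identity is standard in matrix perturbation theory (Stewart, 1977). Our bound on the mean solver error follows the Cayley–Hamilton approach of Wang et al. (2026a, Lemmas 3.6–3.7), and we prove it in full.

**• Notation.** The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\dagger$ is the pseudoinverse. We write $a_t\lesssim b_t$ if $a_t\le Cb_t$ for a deterministic constant $C$ that does not depend on $t$. The process $W_d$ is a standard Brownian motion in $\mathbb R^d$, and $\Longrightarrow$ is weak convergence in the Skorokhod space on $[0,1]$. We abbreviate $e_t=x_t-x^\star$, $\nabla f_t=\nabla f(x_t)$, and $\nabla^2f_t=\nabla^2f(x_t)$.

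## 2 Online Newton with Accelerated Sketch-and-Project

We recall the GASN method and write its solver as a linear map. Fix a deterministic $x_0$, a number $\tau$ of sketching steps, and a random matrix $S\in\mathbb R^{d\times s}$. The step sizes are $\varphi_t=C_\varphi(t+1)^{-\varphi}$, with $C_\varphi>0$ and $\varphi\in(1/2,1)$.

Let $(\mathcal F_t)_{t\ge-1}$ be a filtration with $\mathcal F_{-1}$ trivial; it may contain auxiliary randomness. Iteration $t$ uses an $\mathcal F_{t-1}$-measurable metric $E_t\succ0$, a fresh sample $\xi_t\sim\mathcal P$, and fresh sketches $S_{t,0},\dots,S_{t,\tau-1}\sim S$. These draws are $\mathcal F_t$-measurable, and they are independent of each other and of $\mathcal F_{t-1}$. Put

$$
g_t=\nabla F(x_t;\xi_t),\qquad H_t=\nabla^2F(x_t;\xi_t),\qquad B_0=I,\qquad B_t=\frac1t\sum_{i=0}^{t-1}H_i .
$$

The update is

$$
x_{t+1}=x_t+\varphi_th_t, \tag{3}
$$

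where $h_t$ is the output of the following solver on $(B_t,g_t,E_t)$ with the sketches $S_{t,j}$.

> **Algorithm 1** (accelerated sketch-and-project for $B\,\Delta x=-g$ in the metric $E$). Start from $z_0=v_0=0$. For $j=0,\dots,\tau-1$, compute
>
> $$
> \begin{aligned}
> y_j&=\alpha v_j+(1-\alpha)z_j, &\quad \omega_j&=E^{-1}BS_j(S_j^\top BE^{-1}BS_j)^\dagger S_j^\top(By_j+g),\\
> z_{j+1}&=y_j-\omega_j, &\quad v_{j+1}&=\beta v_j+(1-\beta)y_j-\gamma\omega_j .
> \end{aligned}
> $$
>
> Return $z_\tau$.

**• Parameter setup.** Let $\tilde Z=E^{-1/2}BS(S^\top BE^{-1}BS)^\dagger S^\top BE^{-1/2}$ be the orthogonal projector onto the range of $E^{-1/2}BS$, and let $Z=\mathbb E_S[\tilde Z]$. Here $\mathbb E_S$ averages over the sketches with $(B,E)$ fixed. Define

$$
\mu=\lambda_{\min}(Z),\qquad \nu=\lambda_{\max}\big(Z^{-1/2}\,\mathbb E_S[\tilde ZZ^{-1}\tilde Z]\,Z^{-1/2}\big),\qquad \rho=\sqrt{\mu/\nu}. \tag{4}
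$$

The acceleration parameters are

$$
\gamma=\frac1{\sqrt{\mu\nu}}=\frac\rho\mu,\qquad \alpha=\frac1{1+\gamma\nu}=\frac\rho{1+\rho},\qquad \beta=1-\rho .
$$

**• The solver as a linear map.** Let $\Delta x=-B^{-1}g$, and let $\tilde Z_j$ be the projector built from $S_j$. Then $E^{1/2}\omega_j=\tilde Z_jE^{1/2}(y_j-\Delta x)$. Hence step $j$ multiplies the stacked vector $\big(E^{1/2}(z_j-\Delta x),\,E^{1/2}(v_j-\Delta x)\big)$ by $M(\tilde Z_j)$, where

$$
M(P)=\begin{pmatrix}(1-\alpha)(I-P)&\alpha(I-P)\\(1-\alpha)(\rho I-\gamma P)&\beta I+\alpha(\rho I-\gamma P)\end{pmatrix}
=\frac1{1+\rho}\begin{pmatrix}I-P&\rho(I-P)\\ \rho(I-P/\mu)&I-P/\nu\end{pmatrix}. \tag{5}
$$

Since $z_0=v_0=0$, the output is $z_\tau=-\tilde Gg$, with

$$
\tilde G=(I-\tilde K)B^{-1},\qquad
\tilde K=E^{-1/2}\begin{pmatrix}I&0\end{pmatrix}M(\tilde Z_{\tau-1})\cdots M(\tilde Z_0)\begin{pmatrix}I\\I\end{pmatrix}E^{1/2}. \tag{6}
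$$

We set $K=\mathbb E_S[\tilde K]$ and $G=\mathbb E_S[\tilde G]=(I-K)B^{-1}$. A subscript $t$ means evaluation at $(B_t,E_t)$ and the sketches of iteration $t$. In particular, $h_t=-\tilde G_tg_t$.

## 3 Assumptions and Convergence Guarantees

This section states the assumptions, two properties of the solver, and the convergence rates on which the FCLT rests. The first assumption is the same as in Du et al. (2026).

**Assumption 3.1.** The functions $f$ and $F(\cdot;\xi)$ are twice continuously differentiable, and $\nabla^2f$ is $\Upsilon_L$-Lipschitz. There are constants $0<\gamma_H<\Upsilon_H$ with $\gamma_HI\preceq\nabla^2F(x;\xi)\preceq\Upsilon_HI$ for all $x$ and $\xi$.

**Assumption 3.2.** The second moment $\sigma^2=\mathbb E\|\nabla F(x^\star;\xi)\|^2$ is finite.

**Assumption 3.3.** We have $\mathbb P(S^\top a\ne0)>0$ for every $a\ne0$. There are constants $\gamma_E,\Upsilon_E>0$ with $\gamma_EI\preceq E_t\preceq\Upsilon_EI$ for all $t$.

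Writing $g_t^\star=\nabla F(x^\star;\xi_t)$, we have

$$
\|g_t-g_t^\star\|\le\Upsilon_H\|e_t\|. \tag{7}
$$

Under Assumptions 3.1 and 3.2, dominated convergence gives $\nabla f=\mathbb E[\nabla F]$ and $\nabla^2f=\mathbb E[\nabla^2F]$. Thus $g_t$ and $H_t$ are conditionally unbiased, and $\mathbb E[g_t^\star]=0$.

**Remark (Comparison with the original assumptions).** The hypotheses of Du et al. (2026) imply Assumptions 3.2 and 3.3. Their growth condition on the $(2+\epsilon)$-th moment of the gradient noise, taken at $t=0$, gives $\sigma^2<\infty$ by (7). Their lower bound on the expected projector, taken at $t=0$, says that $\mathbb E[S(S^\top S)^\dagger S^\top]\succ0$. This rules out any $a\neq0$ with $S^\top a=0$ almost surely. The bounds on $E_t$ are theirs. We do not need their condition $\mathbb E[\|S\|\|S^\dagger\|]<\infty$.

Every pair $(B_t,E_t)$ lies in the compact set of pairs of symmetric matrices

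$$
\Theta=\big\{(B,E):\ \min(1,\gamma_H)I\preceq B\preceq\max(1,\Upsilon_H)I,\ \ \gamma_EI\preceq E\preceq\Upsilon_EI\big\}.
$$

**Lemma 3.4 (Properties of the solver).** Under Assumption 3.3, the following hold on $\Theta$.

**(a)** We have $\inf_\Theta\mu>0$, $\mu\le1$, and $\nu\ge1$. The matrices $\tilde K,\tilde G,K,G$ are bounded and Lipschitz in $(B,E)$, with constants that do not depend on the realized sketches.

**(b)** We have $\|K\|\le2\tau\beta^{\tau-1}\sqrt{\Upsilon_E/\gamma_E}$.

**Theorem 3.5 ($L^2$ and almost-sure rates).** Suppose Assumptions 3.1–3.3 hold and

$$
\tau\big(1-\sqrt{\mu_t/\nu_t}\big)^{\tau-2}\le\frac{\gamma_H\sqrt{\gamma_E}}{4\Upsilon_H\sqrt{\Upsilon_E}}\qquad\text{for all }t\ge0. \tag{8}
$$

Then $\mathbb E\|e_t\|^2\lesssim\varphi_t$, and $\|e_t\|=o(\sqrt t\,\varphi_t)$ almost surely. In particular, $x_t\to x^\star$ almost surely.

Condition (8) is exactly that of Du et al. (2026). The almost-sure rate is what we add to their convergence theorem. The usual Robbins–Siegmund argument gives $\|e_t\|^2=o(t^{-a})$ for every $a<2\varphi-1$; see Liu and Yuan (2022) for SGD. The FCLT needs the endpoint $a=2\varphi-1$, where that argument meets the divergent series $\sum_t1/t$. Lemma A.2 reaches the endpoint.

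## 4 Uncertainty Quantification and Online Inference

We first represent the averaged iterate by an i.i.d. sum, and then read off the limit theorems.

### 4.1 Linear representation and asymptotic normality

**Assumption 4.1.** There is a deterministic matrix $E^\star$ with $\mathbb E\|E_t-E^\star\|^2\lesssim\varphi_t$.

Du et al. (2026) assume this together with $E_t\to E^\star$ almost surely. Since $\Theta$ is closed, $(B^\star,E^\star)\in\Theta$. Let $K^\star$ and $G^\star$ be $K$ and $G$ at this pair. Let $\tilde K_t^\star$ and $\tilde G_t^\star$ be the matrices (6) at this pair, built from the sketches of iteration $t$. The reference directions

$$
\zeta_t=-\tilde G_t^\star g_t^\star=-(I-\tilde K_t^\star)(B^\star)^{-1}\nabla F(x^\star;\xi_t)
$$

are i.i.d. Because the sample and the sketches are independent, $\zeta_t$ has mean zero and covariance

$$
\Gamma^\star=\mathbb E\big[(I-\tilde K_0^\star)\Omega^\star(I-\tilde K_0^\star)^\top\big].
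$$

**Theorem 4.2 (Linear representation and normality).** Suppose the conditions of Theorem 3.5 and Assumption 4.1 hold. Then $I-K^\star$ is invertible and

$$
\sum_{i=0}^{t-1}(x_i-x^\star)=(I-K^\star)^{-1}\sum_{i=0}^{t-1}\zeta_i+o(\sqrt t)\qquad\text{almost surely}. \tag{9}
$$

Consequently, $\sqrt t(\bar x_t-x^\star)\xrightarrow{d}\mathcal N(0,\Xi^\star)$, where $\Xi^\star=(I-K^\star)^{-1}\Gamma^\star(I-K^\star)^{-\top}$.

The matrix $\Xi^\star$ is the one denoted $\Xi^\star_{\text{gasn, ave}}$ by Du et al. (2026).

### 4.2 Functional limit and random scaling

The remainder in (9) is small along almost every path, so it is automatically small uniformly over the partial sums.

**Theorem 4.3 (Functional CLT).** Under the conditions of Theorem 4.2, the convergence (2) holds.

**Theorem 4.4 (Random scaling).** In addition to the conditions of Theorem 4.2, suppose $\operatorname{cov}(\nabla F(x^\star;\xi))\succ0$. Let $V_t=t^{-2}\sum_{i=1}^ti^2(\bar x_i-\bar x_t)(\bar x_i-\bar x_t)^\top$. Then, for every $w\ne0$,

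$$
\frac{\sqrt t\,w^\top(\bar x_t-x^\star)}{\sqrt{w^\top V_tw}}\xrightarrow{d}\frac{W_1(1)}{\sqrt{\int_0^1(W_1(r)-rW_1(1))^2\,dr}}.
$$

## 5 Conclusion

The functional limit theorem for GASN follows from one descent inequality, used once in expectation and once along each path, together with summation by parts. This recovers all four theorems of Du et al. (2026), with the same step sizes, condition on $\tau$, and limiting covariance, under weaker moment assumptions. Their propositions comparing $\Xi^\star$ with other covariances concern only the limiting matrices. We do not revisit them, apart from the bound $\Xi^\star\succeq\Omega^\star$ proved in Appendix C.3.

# Appendix

## A Preparation Lemmas

We use the strong law and central limit theorem for i.i.d. variables, Kronecker's lemma, and the continuous mapping theorem. We also use the almost-sure convergence of nonnegative supermartingales and of $L^2$-bounded martingales (Durrett, 2019).

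The only functional limit theorem we use is Donsker's (Whitt, 2002, Section 4.3). It states that if $Y_i\in\mathbb R^d$ are i.i.d. with mean zero and finite covariance $\Sigma$, then $t^{-1/2}\sum_{i<\lfloor rt\rfloor}Y_i\Longrightarrow\Sigma^{1/2}W_d(r)$.

**Lemma A.1 (Standard strong laws).** Let $Y_t$ be random vectors and let $0<b_t\uparrow\infty$ be deterministic. Then $\sum_{i<t}Y_i=o(b_t)$ almost surely in each of the following cases:

1. $\sum_t\mathbb E\|Y_t\|/b_t<\infty$;
2. the $Y_t$ are martingale differences and $\sum_t\mathbb E\|Y_t\|^2/b_t^2<\infty$.

*Proof.* The series $\sum_tY_t/b_t$ converges almost surely, absolutely in case 1 and as an $L^2$-bounded martingale in case 2. Apply Kronecker's lemma. ∎

**Lemma A.2 (A deterministic recursion).** Let $a_t\in(0,1]$ be nonincreasing, let $b\ge0$, and let $\eta_t\in\mathbb R$. Suppose that $u_t\ge0$ satisfy

$$
u_{t+1}\le(1-a_t)u_t+b+\eta_t\qquad(t\ge t_0).
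$$

Then, with $N_t=\sum_{i=t_0}^{t-1}\eta_i$,

$$
u_t\le u_{t_0}+\frac b{a_t}+2\max_{t_0\le i\le t}|N_i|\qquad(t\ge t_0).
$$

*Proof.* Subtracting $N_{t+1}=N_t+\eta_t$ turns the right-hand side into a convex combination:

$$
u_{t+1}-N_{t+1}\le(1-a_t)(u_t-N_t)+a_t\,(b/a_t-N_t).
$$

The sequence $L_t=u_{t_0}+b/a_t+\max_{t_0\le i\le t}|N_i|$ is nondecreasing. It satisfies $L_t\ge b/a_t-N_t$ and $L_{t_0}\ge u_{t_0}-N_{t_0}$. By induction $u_t-N_t\le L_t$, which gives the claim. ∎

## B Proofs in Section 3

### B.1 Proof of Lemma 3.4

**• Proof of (a).** Call a function *regular* if it is bounded and Lipschitz in $(B,E)\in\Theta$, uniformly in the sketches. Regularity is preserved by sums, products, $\mathbb E_S$, and extreme eigenvalues of symmetric matrices. It is also preserved by inverses and square roots of uniformly positive definite matrices or scalars. Indeed, these maps are smooth on the positive definite cone, hence Lipschitz on its compact convex subsets.

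In particular, $A=E^{-1/2}B$ and $A^{-1}=B^{-1}E^{1/2}$ are regular. Fix $S$, take two such matrices $A,A'$, and let $P,P'$ be the orthogonal projectors onto the ranges of $AS$ and $A'S$. The matrix $A'A^{-1}$ maps the range of $P$ into that of $P'$, so

$$
(I-P')P=(I-P')(A-A')A^{-1}P .
$$

The same identity holds with the roles exchanged. Since $P-P'=(I-P')P-\big((I-P)P'\big)^\top$, we get

$$
\|P-P'\|\le\big(\|A^{-1}\|+\|(A')^{-1}\|\big)\|A-A'\|.
$$

Hence $\tilde Z$, $Z$, and $\mu$ are regular.

For $a\ne0$, we have $\tilde Za=0$ if and only if $S^\top A^\top a=0$. Assumption 3.3 therefore gives $a^\top Za=\mathbb E_S\|\tilde Za\|^2>0$. Thus $0\prec Z\preceq I$, and compactness of $\Theta$ gives $\inf_\Theta\mu>0$. Moreover, $\nu\ge1$ because

$$
\mathbb E_S[\tilde ZZ^{-1}\tilde Z]-Z=\mathbb E_S[(\tilde Z-Z)Z^{-1}(\tilde Z-Z)]\succeq0 .
$$

Formulas (4)–(6) now build $\nu$, $\rho$, $M(\tilde Z_j)$, $\tilde K$, and $\tilde G$ from regular functions by the operations above. So these are regular, as are $K$ and $G$.

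**• Proof of (b).** The map $M$ is affine and the sketches are independent, so the product in (6) has mean $M(Z)^\tau$. Therefore

$$
K=E^{-1/2}p_\tau(Z)E^{1/2},\qquad p_j(\lambda)=\begin{pmatrix}1&0\end{pmatrix}M(\lambda)^j\begin{pmatrix}1\\1\end{pmatrix},
$$

where $M(\lambda)$ is the $2\times2$ version of (5). Since $Z$ is symmetric with spectrum in $[\mu,1]$, it suffices to show that $|p_\tau(\lambda)|\le2\tau\beta^{\tau-1}$ on this interval.

Fix $\lambda\in[\mu,1]$, so that $\rho^2\le\lambda/\nu\le\lambda\le1$. The last expression in (5) shows that $M=M(\lambda)$ satisfies

$$
M_{11},M_{22}\in[0,\beta],\qquad M_{12}M_{21}\le0,\qquad \det M=\beta M_{11}\le\beta^2 .
$$

A real eigenvalue $\theta$ obeys $(\theta-M_{11})(\theta-M_{22})=M_{12}M_{21}\le0$, so it lies in $[0,\beta]$. A nonreal eigenvalue has $|\theta|^2=\det M\le\beta^2$. Thus both eigenvalues $\theta_1,\theta_2$ have modulus at most $\beta$.

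The Cayley–Hamilton theorem gives $p_{j+2}-\theta_1p_{j+1}=\theta_2(p_{j+1}-\theta_1p_j)$. Since $p_0=1$ and $p_1=1-\lambda\in[0,1]$, we obtain

$$
|p_{j+1}|=|\theta_1p_j+\theta_2^{\,j}(p_1-\theta_1)|\le\beta|p_j|+2\beta^j .
$$

Induction gives $|p_j|\le2j\beta^{j-1}$ for all $j\ge1$, with the convention $0^0=1$. ∎

### B.2 Proof of Theorem 3.5

**• The descent inequality.** Let $D_t=f(x_t)-f(x^\star)$. By strong convexity and smoothness, the quantities $D_t$, $\|e_t\|^2$, and $\|\nabla f_t\|^2$ are within constant factors of each other, and $\|\nabla f_t\|^2\ge2\gamma_HD_t$. Lemma 3.4(a) and (7) give

$$
\|h_t\|^2\lesssim D_t+\|g_t^\star\|^2. \tag{B.1}
$$

In particular, every $e_t$ and $h_t$ is square integrable, by induction on (3).

The sample and the sketches are independent, so $\mathbb E[h_t\mid\mathcal F_{t-1}]=-G_t\nabla f_t$. Hence

$$
m_t=\nabla f_t^\top(h_t+G_t\nabla f_t)
$$

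is a martingale difference. Lemma 3.4(b) and (8) give

$$
\|K_t\|\le\frac{\gamma_H}{2\Upsilon_H}\le\frac12. \tag{B.2}
$$

For $t\ge1$ we have $\gamma_HI\preceq B_t\preceq\Upsilon_HI$, and therefore

$$
\nabla f_t^\top G_t\nabla f_t\ge\Big(\frac1{\Upsilon_H}-\frac{\|K_t\|}{\gamma_H}\Big)\|\nabla f_t\|^2\ge3cD_t,\qquad c=\frac{\gamma_H}{3\Upsilon_H}.
$$

Insert this bound and (B.1) into the smoothness inequality $D_{t+1}\le D_t+\varphi_t\nabla f_t^\top h_t+\frac12\Upsilon_H\varphi_t^2\|h_t\|^2$. Since $\varphi_t\to0$, there are deterministic $C$ and $t_0\ge1$ such that, for $t\ge t_0$, we have $2c\varphi_t\le1$ and

$$
D_{t+1}\le(1-2c\varphi_t)D_t+\varphi_tm_t+C\varphi_t^2\|g_t^\star\|^2. \tag{B.3}
$$

Now divide by $\varphi_t^2$ and put $U_t=D_t/\varphi_{t-1}^2$. Because $\varphi<1$, we have $(\varphi_{t-1}/\varphi_t)^2=1+O(1/t)=1+o(\varphi_t)$. After enlarging $t_0$, we get for $t\ge t_0$

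$$
U_{t+1}\le(1-c\varphi_t)U_t+C\sigma^2+\eta_t,\qquad \eta_t=\frac{m_t}{\varphi_t}+C\big(\|g_t^\star\|^2-\sigma^2\big). \tag{B.4}
$$

**• The rate in $L^2$.** Take expectations in (B.4), where $\mathbb E[\eta_t]=0$, and apply Lemma A.2 to $u_t=\mathbb E[U_t]$. This gives $\mathbb E[U_t]\lesssim1/\varphi_t$. Hence $\mathbb E[D_t]\lesssim\varphi_t$ and $\mathbb E\|e_t\|^2\lesssim\varphi_t$.

**• The almost-sure rate.** By (B.3), the sequence $D_t+C\sigma^2\sum_{i\ge t}\varphi_i^2$ is a nonnegative supermartingale for $t\ge t_0$. It converges almost surely and its mean tends to zero, so Fatou's lemma gives $D_t\to0$ almost surely.

Consequently, the martingale differences $m_t'=m_t\mathbf 1\{D_t\le1\}$ almost surely agree with $m_t$ for all large $t$. By (B.1),

$$
\mathbb E[m_t^2\mid\mathcal F_{t-1}]\le\|\nabla f_t\|^2\,\mathbb E[\|h_t\|^2\mid\mathcal F_{t-1}]\lesssim D_t(1+D_t).
$$

Thus $\mathbb E[(m_t')^2]\lesssim\mathbb E[D_t]\lesssim\varphi_t$, and

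$$
\sum_{t\ge t_0}\frac{\mathbb E[(m_t'/\varphi_t)^2]}{t^2}\lesssim\sum_{t\ge t_0}t^{\varphi-2}<\infty .
$$

Case 2 of Lemma A.1 now gives $\sum_{i<t}m_i/\varphi_i=o(t)$ almost surely. The i.i.d. strong law gives $\sum_{i<t}(\|g_i^\star\|^2-\sigma^2)=o(t)$ almost surely.

Hence $N_t=\sum_{i=t_0}^{t-1}\eta_i$ is $o(t)$ almost surely, and so is $\max_{t_0\le i\le t}|N_i|$. Applying Lemma A.2 to (B.4) along each path yields

$$
U_t\le U_{t_0}+\frac{C\sigma^2}{c\varphi_t}+2\max_{t_0\le i\le t}|N_i|=o(t).
$$

Therefore $\|e_t\|^2\lesssim\varphi_{t-1}^2U_t=o(t\varphi_t^2)$ almost surely. ∎

## C Proofs in Section 4

### C.1 Proof of Theorem 4.2

Define the linearization error $\delta_t=h_t-\zeta_t+(I-K^\star)e_t$. Summing this definition gives

$$
(I-K^\star)\sum_{i<t}e_i=\sum_{i<t}\zeta_i+\sum_{i<t}\delta_i-\sum_{i<t}h_i. \tag{C.1}
$$

Let $\varepsilon_t=\|e_t\|+\|B_t-B^\star\|+\|E_t-E^\star\|$, which is $\mathcal F_{t-1}$-measurable. We prove three claims:

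- **(a)** $\mathbb E[\varepsilon_t^2]\lesssim\varphi_t$, and $I-K^\star$ is invertible.
- **(b)** $\sum_{i<t}\delta_i=o(\sqrt t)$ almost surely.
- **(c)** $\sum_{i<t}h_i=o(\sqrt t)$ almost surely.

Together with (C.1), these claims give (9). Normality then follows from the i.i.d. central limit theorem.

**• Proof of (a).** For $t\ge1$, write

$$
B_t-B^\star=\frac1t\sum_{i<t}(H_i-\nabla^2f_i)+\frac1t\sum_{i<t}(\nabla^2f_i-B^\star).
$$

The first sum consists of bounded martingale differences, which are orthogonal in $L^2$ for the Frobenius inner product. For the second sum, use Jensen's inequality and the Lipschitz continuity of $\nabla^2f$. By Theorem 3.5,

$$
\mathbb E\|B_t-B^\star\|^2\lesssim\frac1t+\frac1t\sum_{i<t}\mathbb E\|e_i\|^2\lesssim\frac1t+\frac1t\sum_{i<t}\varphi_i\lesssim\varphi_t .
$$

With Theorem 3.5 and Assumption 4.1, this gives $\mathbb E[\varepsilon_t^2]\lesssim\varphi_t$. Lemma 3.4(a) then yields $\mathbb E\|K_t-K^\star\|\to0$. Hence $\|K^\star\|\le1/2$ by (B.2), and $I-K^\star$ is invertible.

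**• Proof of (b).** We have

$$
\delta_t=-\tilde G_t(g_t-g_t^\star)-(\tilde G_t-\tilde G_t^\star)g_t^\star+(I-K^\star)e_t .
$$

Lemma 3.4(a) and (7) give $\|\delta_t\|\lesssim\varepsilon_t(1+\|g_t^\star\|)$. Since $g_t^\star$ is independent of $\varepsilon_t$, it follows that $\mathbb E\|\delta_t\|^2\lesssim\varphi_t$.

Using $I-K^\star=G^\star B^\star$, the conditional mean of $\delta_t$ is

$$
\bar\delta_t=\mathbb E[\delta_t\mid\mathcal F_{t-1}]=(G^\star-G_t)\nabla f_t-G^\star(\nabla f_t-B^\star e_t).
$$

Here $\|G^\star-G_t\|\lesssim\varepsilon_t$, $\|\nabla f_t\|\le\Upsilon_H\|e_t\|$, and $\|\nabla f_t-B^\star e_t\|\le\frac12\Upsilon_L\|e_t\|^2$. So $\|\bar\delta_t\|\lesssim\varepsilon_t^2$, and $\mathbb E\|\bar\delta_t\|\lesssim\varphi_t$.

Since $\varphi>1/2$, both $\sum_t\varphi_t/\sqrt t$ and $\sum_t\varphi_t/t$ converge. Apply Lemma A.1 with $b_t=\sqrt t$, using case 1 for $\bar\delta_t$ and case 2 for $\delta_t-\bar\delta_t$. This proves (b).

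**• Proof of (c).** Since $h_i=(e_{i+1}-e_i)/\varphi_i$, summation by parts gives

$$
\sum_{i<t}h_i=\frac{e_t}{\varphi_{t-1}}-\frac{e_0}{\varphi_0}-\sum_{i=1}^{t-1}\Big(\frac1{\varphi_i}-\frac1{\varphi_{i-1}}\Big)e_i .
$$

The first term is $o(\sqrt t)$ almost surely by Theorem 3.5, and the second is constant. The $i$-th term of the last sum has expected norm $O(i^{\varphi-1}\sqrt{\varphi_i})=O(i^{\varphi/2-1})$. Because $\varphi<1$, the series $\sum_ii^{\varphi/2-3/2}$ converges. Case 1 of Lemma A.1 shows that the last sum is also $o(\sqrt t)$ almost surely. ∎

### C.2 Proof of Theorem 4.3

Let $R_t$ be the remainder in (9). Since $R_t=o(\sqrt t)$ almost surely, also $t^{-1/2}\max_{n\le t}\|R_n\|\to0$ almost surely. Thus the uniform distance between the process in (2) and

$$
\frac1{\sqrt t}\sum_{i<\lfloor rt\rfloor}(I-K^\star)^{-1}\zeta_i
$$

tends to zero almost surely. These summands are i.i.d. with mean zero and covariance $\Xi^\star$, so Donsker's theorem gives (2). ∎

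### C.3 Proof of Theorem 4.4

The matrix $J=(I-K^\star)^{-1}(I-\tilde K_0^\star)$ has mean $I$. Hence

$$
\Xi^\star=\mathbb E[J\Omega^\star J^\top]=\Omega^\star+\mathbb E[(J-I)\Omega^\star(J-I)^\top]\succeq\Omega^\star\succ0,
$$

and $\sigma_w=(w^\top\Xi^\star w)^{1/2}$ is positive.

The rest is the continuous-mapping argument of Lee et al. (2022). Put $X_t(r)=t^{-1/2}\sum_{i<\lfloor rt\rfloor}w^\top e_i$, so that $X_t\Longrightarrow\sigma_wW_1$ by Theorem 4.3. The numerator of the statistic is $X_t(1)$, and

$$
w^\top V_tw=\frac1t\sum_{i=1}^t\Big(X_t(i/t)-\frac itX_t(1)\Big)^2=\int_0^1\Big(X_t(r)-\frac{\lfloor rt\rfloor}tX_t(1)\Big)^2dr .
$$

The second equality holds because the summand vanishes at $i=0$ and at $i=t$.

Let $\Psi(X)=\big(\int_0^1(X(r)-rX(1))^2dr\big)^{1/2}$. The triangle inequality in $L^2[0,1]$ gives

$$
\big|\sqrt{w^\top V_tw}-\Psi(X_t)\big|\le|X_t(1)|/t,
$$

which tends to zero in probability. The map $X\mapsto(X(1),\Psi(X))$ is continuous for the uniform norm, and hence Skorokhod-continuous at every continuous path. Therefore

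$$
\big(X_t(1),\sqrt{w^\top V_tw}\big)\xrightarrow{d}\sigma_w\big(W_1(1),\Psi(W_1)\big).
$$

Since $\Psi(W_1)>0$ almost surely, the ratio converges in distribution to $W_1(1)/\Psi(W_1)$. ∎
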